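# Exact Minimax Efficiency of Neighbour-Ratio Estimators for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized score matching fits regression models for ordinal data from probability ratios at the categories adjacent to each response. We determine how much efficiency any estimator can guarantee when these ratios are its only access to the model. The setting is local asymptotic estimation in fixed-design log-linear models with independent responses, and the guarantee is the worst case over covariates. For a response distribution supported on an interval of integers, the answer is $1-\mu^2$, where $\mu$ is the norm of an explicit tridiagonal matrix. This equals $1/(1+\lambda)$ for the Poisson distribution with mean $\lambda$, and its minimum over log-concave distributions on $m$ categories is $\sin^2(\pi/m)$. One convex criterion attains the bound at every such distribution. Generalized score matching itself guarantees no positive efficiency at any Conway–Maxwell–Poisson distribution with positive dispersion parameter. We also find the exact bound for neighbourhood graphs of bounded degree, where the matching estimators depend on the response distribution. Finally, for log-concave responses on $m$ categories, a fixed number of ratios at freely chosen points raises the best guarantee to order $1/\log m$, and no further.

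## 1. Introduction

Likelihood inference is difficult when a model has an intractable normalizing constant. In regression the difficulty is compounded, since every observation has a constant of its own. Score matching and ratio matching [11, 12] remove the constant by comparing the model at each observation with the model at nearby points. Xu, Scealy, Wood and Zou [25] developed this idea for ordinal data. Their generalized score matching estimator uses the probability ratios between each response and its adjacent categories. They gave an asymptotic theory for fixed designs and applied it to Conway–Maxwell–Poisson (CMP) regression. Related criteria appear in [6, 13, 17, 18].

The efficiency of particular methods has received much attention. Marlin and de Freitas [16] compared ratio matching with pseudo-likelihood. Koehler, Heckett and Risteski [14] bounded the variance of score matching from above and below through functional inequalities, and Qin and Risteski [20] extended the upper bound to preconditioned losses. Kume and Walker [15] chose weights by the generalized method of moments. Nagai and Yano [19] characterized when an estimator from a broad class of scoring rules is fully efficient. For independent and identically distributed (IID) data, full efficiency is possible without the normalizing constant [22]. To our knowledge, none of these works gives a bound that applies to every estimator built from neighbouring ratios.

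The fixed-design setting of [25] is what makes such a bound possible. With IID data, ratios seen at different responses can be chained together to recover the whole model. In regression each response may have a different distribution, of which the estimator sees only two ratios.

This article gives (i) the exact minimax efficiency of estimators based on these ratios, for univariate responses supported on an interval; (ii) the corresponding exact result for general neighbourhood structures; and (iii) the order of improvement available for log-concave responses when ratios may be taken at distant categories. Throughout, efficiency is local asymptotic, relative to maximum likelihood, and taken in the worst case over the covariates of a log-linear model.

For (i), we construct a finite set of covariate functions on which no estimator of this type can beat the bound by more than a prescribed amount. The estimator need not be regular or minimize any criterion. The bound is attained by replacing the squared error in [25] with the logarithmic loss. That criterion is the graph pseudo-likelihood of [6, 13]; the new point is its optimality. The proof of attainment uses the Kantorovich inequality, as in the theory of least squares [1]. The lower bound combines Stein's least favourable submodels [21] with the alternating-sign device used by Forsythe and Straus [9] for optimal matrix scaling. The Markov chain that appears is known from work on fastest mixing on a path [2, 8].

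For (ii), the minimax efficiency is one minus the square of the best convergence factor for distributed linear averaging on the neighbourhood graph. This is a weighted version of the quantity studied by Xiao and Boyd [24]. We evaluate it exactly for independent Poisson coordinates in every dimension.

For (iii), one ratio at a random distance improves the guarantee on $m$ categories from order $m^{-2}$ to order $1/\log m$. The estimator is a form of conditional noise-contrastive estimation [4]. The matching lower bound adapts the search over dyadic scales used for sampling in [5].

These are limits on methods meant to work across regression models. A rule tailored to one known model can do better. For instance, a suitable local score reproduces the Poisson maximum likelihood estimator [6, Example 4.1].

Section 2 defines the estimators and the efficiency criterion. Sections 3, 4 and 5 treat (i), (ii) and (iii), and Section 6 concludes. All proofs are in Section 7.

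## 2. Local Estimators for Ordinal Data

### 2.1. Generalized Score Matching and Locality

Let $\mathcal Y$ be a countable set carrying an undirected graph $G$ of bounded degree, and let $N(y)$ be the set of neighbours of $y$. For univariate ordinal data, $\mathcal Y\subseteq\mathbb Z$ and consecutive integers are neighbours. We observe independent responses $y_i\sim p_i(\cdot\mid\theta)$, $i=1,\dots,n$. The support of $p_i(\cdot\mid\theta)$ is connected, has at least two points, and does not depend on $\theta$. Points outside the support are omitted from sums.

We call an estimator **local** if it is a measurable, possibly randomized, function of the responses and of the functions

$$
\theta\mapsto \frac{p_i(z\mid\theta)}{p_i(y_i\mid\theta)},\qquad z\in N(y_i),\quad i=1,\dots,n. \tag{1}
$$

This class contains the estimators defined by homogeneous local scoring rules [6]. It also contains any reweighted, multi-step or Bayesian procedure computed from the same information.

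In the univariate case, put

$$
t_{i,k}(\theta)=\frac{p_i(k\mid\theta)}{p_i(k\mid\theta)+p_i(k+1\mid\theta)}.
$$

The estimator $\hat\theta_{\rm GSM}$ of [25] minimizes the sum over $i$ of

$$
\rho_i^{\rm GSM}(\theta)=\{1-t_{i,y_i}(\theta)\}^2+t_{i,y_i-1}(\theta)^2,
$$

which differs from their criterion by an additive constant. We compare it with the minimizer $\hat\theta_{\rm L}$ of the sum of

$$
\rho_i^{\rm L}(\theta)=-\log t_{i,y_i}(\theta)-\log\{1-t_{i,y_i-1}(\theta)\}
=\sum_{z\in N(y_i)}\log\left\{1+\frac{p_i(z\mid\theta)}{p_i(y_i\mid\theta)}\right\}. \tag{2}
$$

Both are local. We set an estimator to zero whenever it is otherwise undefined.

### 2.2. Guaranteed Efficiency

We work with log-linear models

$$
p_i(y\mid\theta)\propto p_i(y)\exp\{\theta^\top x_i(y)\}, \tag{3}
$$

where $p_i$ is a baseline distribution and $x_i$ is a covariate function. Both may depend on $n$. For example, in CMP regression with covariate vector $z_i$, we have $x_i(y)=(yz_i^\top,-\log y!)^\top$.

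Except in Theorem 2, $\theta$ is scalar. We call a design $(p_i,x_i)_{i\le n,\,n\ge1}$ **regular** if

$$
\sup_n\frac1n\sum_{i=1}^n\|x_i\|_\infty^4<\infty,
\qquad
\frac1n\sum_{i=1}^n{\rm Var}_{p_i}(x_i)\to1 .
$$

The second condition fixes the scale, so that maximum likelihood has asymptotic variance one near $\theta=0$.

For an estimator sequence $T=(T_n)$ and a class $\mathcal P$ of baselines, define the **guaranteed efficiency** ${\rm eff}(T,\mathcal P)$ by

$$
\frac1{{\rm eff}(T,\mathcal P)}
=\sup\ \limsup_{n\to\infty}\ {\rm E}_{\theta_n}\min\{M,\,n(T_n-\theta_n)^2\}.
$$

The supremum is over $M<\infty$, regular designs with all $p_i\in\mathcal P$, and sequences $\theta_n=O(n^{-1/2})$. Truncating the loss ensures that our lower bounds do not come from rare large errors. When $\mathcal P=\{p\}$ we write ${\rm eff}(T,p)$, and the estimator is allowed to know $p$.

## 3. Minimax Efficiency for Univariate Ordinal Data

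### 3.1. The Efficiency Bound

Let the support of $p$ be a finite or infinite interval of integers. Let $\mathcal E$ be the set of $k$ for which both $k$ and $k+1$ lie in the support, and put

$$
t_k=\frac{p(k)}{p(k)+p(k+1)},\qquad k\in\mathcal E.
$$

Let $A$ be the symmetric tridiagonal operator on $\ell^2(\mathcal E)$ with zero diagonal and

$$
A_{k-1,k}=\sqrt{t_{k-1}(1-t_k)}.
$$

Define

$$
\mu(p)=\|A\|,\qquad e(p)=1-\mu(p)^2.
$$

Proposition 1 below shows that $\mu(p)\le1$.

**Theorem 1.** *Every local estimator sequence satisfies ${\rm eff}(T,p)\le e(p)$. Moreover, for each $\epsilon>0$ there is a finite set of bounded covariate functions, depending only on $p$ and $\epsilon$, such that designs taking values in this set already force ${\rm eff}(T,p)\le e(p)+\epsilon$.*

### 3.2. Attainment of the Bound

Consider (3) with $\theta$ of any fixed dimension and true value $\theta_n$. The covariate functions may now be unbounded. Evaluating all quantities at $\theta_n$, put

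$$
F_n=\frac1n\sum_i{\rm Cov}\{x_i(y_i)\},\qquad
\mathcal I_n=\frac1n\sum_i{\rm E}\,\nabla^2\rho_i^{\rm L},\qquad
\mathcal J_n=\frac1n\sum_i{\rm Cov}(\nabla\rho_i^{\rm L}).
$$

Thus $F_n$ is the average Fisher information. Let $\mathcal K_n=\mathcal I_n^{-1}\mathcal J_n\mathcal I_n^{-1}$. We impose the following conditions for all large $n$.

**(C1)** The averages $n^{-1}\sum_i{\rm E}\sum_{z\in N(y_i)}\|x_i(z)-x_i(y_i)\|^4$ are bounded.

**(C2)** $F_n$ is finite and its eigenvalues are bounded away from zero.

**(C3)** There is a constant $e_*>0$ such that $e\{p_i(\cdot\mid\theta_n)\}\ge e_*$ for all $i\le n$.

**Theorem 2.** *Under (C1)–(C3),*

$$
\sqrt n\,\mathcal K_n^{-1/2}(\hat\theta_{\rm L}-\theta_n)\xrightarrow{d}N(0,I)
\qquad\text{and}\qquad
\mathcal K_n\preceq e_*^{-1}F_n^{-1}.
$$

**Corollary 1.** *For every nonempty class $\mathcal P$ of distributions supported on intervals of integers,*

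$$
\max_{T\ {\rm local}}{\rm eff}(T,\mathcal P)={\rm eff}(\hat\theta_{\rm L},\mathcal P)=\inf_{p\in\mathcal P}e(p).
$$

The estimator $\hat\theta_{\rm L}$ does not depend on $\mathcal P$, so it is minimax for all classes simultaneously. Under (3), minimizing (2) amounts to a logistic regression with at most two rows per observation.

### 3.3. Explicit Values

Recall that $p$ is log-concave if $p(k+1)/p(k)$ is nonincreasing on its support.

**Theorem 3.** *(a) The bound takes the following values.*

| Distribution | $e(p)$ |
|---|---|
| Poisson with mean $\lambda$ | $1/(1+\lambda)$ |
| Binomial$(N,\xi)$ | $N/\{N+(N-1)^2\xi(1-\xi)\}$ |
| Geometric, $p(k)\propto\lambda^k$ for $k\ge0$ | $(1-\lambda)^2/(1+\lambda)^2$ |
| Uniform on $m$ points | $\sin^2(\pi/m)$ |

*(b) If $p$ is log-concave on at most $m$ points, then $e(p)\ge\sin^2(\pi/m)$.*

*(c) If $p$ has finite variance $\sigma^2$, then $e(p)\le1/\sigma^2$. If $p$ is also log-concave, then $e(p)\ge1/(8+96\sigma^2)$.*

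The CMP distributions $p(k)\propto\lambda^k/(k!)^\nu$ are log-concave. Their minimax efficiency is therefore of order $1/(1+\sigma^2)$, uniformly in $\lambda$ and $\nu$. Conditions (C1) and (C3) hold for CMP regression with bounded covariate vectors and a fixed true parameter with $\nu>0$.

### 3.4. The Efficiency of Generalized Score Matching

Relative to (2), the estimating equation of $\hat\theta_{\rm GSM}$ weights the pair $\{k,k+1\}$ by $t_k(1-t_k)$. This weight is constant at a geometric or uniform baseline. When it can be arbitrarily small, the guarantee is lost.

**Theorem 4.** *If $\inf_{k\in\mathcal E}t_k(1-t_k)=0$, then ${\rm eff}(\hat\theta_{\rm GSM},p)=0$. In particular, this holds for every CMP distribution with $\nu>0$, although $e(p)>0$ for these distributions.*

The same effect occurs in an ordinary regression model.

**Example 3.1.** Let $y_i$ be Poisson with mean $\exp(\theta z_i)$, where $z_i\in\{1,2\}$. Write $\lambda=\exp(\theta)<1$ at the true value, and let $z_i=1$ for a limiting fraction $\lambda^2$ of the observations. The efficiency given by the limiting sandwich variance of $\hat\theta_{\rm GSM}$ is asymptotic to $25\lambda/4$ as $\lambda\to0$. That of $\hat\theta_{\rm L}$ is at least $1/(1+\lambda)$. Thus one tends to zero while the other tends to one.

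## 4. Minimax Efficiency for Multivariate Ordinal Data

Now let $G$ be any connected graph of bounded degree, and let $p>0$ on $\mathcal Y$. Write $\Pi f={\rm E}_pf$, regarded as a constant function. An **averaging operator** is a bounded self-adjoint operator $B$ on $L^2(p)$ of the form

$$
Bf(y)=\sum_{z\in N(y)\cup\{y\}}B(y,z)f(z),\qquad B1=1.
$$

Its entries may be negative. Put

$$
\mu_G(p)=\inf_B\|B-\Pi\|,\qquad e_G(p)=1-\mu_G(p)^2.
$$

**Theorem 5.** *For every such $G$ and $p$,*

$$
\sup_{T\ {\rm local}}{\rm eff}(T,p)=e_G(p).
$$

Unlike $\hat\theta_{\rm L}$, the estimators used to approach this supremum depend on $p$. Comparison with Corollary 1 gives $e_G(p)=e(p)$ in the univariate case.

**Corollary 2.** *(a) Let $p$ be positive on a product of integer intervals in $\mathbb Z^d$, with finite covariance matrix $\Sigma_p$. If neighbours are at $\ell^1$-distance at most an integer $r$, then*

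$$
e_G(p)\le r^2/{\rm tr}\,\Sigma_p.
$$

*(b) Let $p$ have independent Poisson coordinates with positive means $\lambda_1,\dots,\lambda_d$. Let neighbours be the points at $\ell^1$-distance one, as in the multivariate method of [25]. Then*

$$
e_G(p)=\frac1{1+\lambda_1+\dots+\lambda_d}.
$$

## 5. Ratios at Distant Categories

By Corollary 2(a), widening the neighbourhoods by a fixed amount does not remove the loss for dispersed responses. We now let the estimator choose where to evaluate the model.

A **$q$-ratio estimator** sees all the responses and, for each $i$, the function (1) for at most $q$ points $z$. The points may be chosen sequentially, using randomization and everything learned so far about any observation. Univariate local estimators are $2$-ratio estimators.

Let $\mathcal C_m$ be the class of log-concave distributions supported on subintervals of $\{1,\dots,m\}$ with at least two points. By Corollary 1 and Theorem 3, the best local guarantee over $\mathcal C_m$ is $\sin^2(\pi/m)$.

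**Theorem 6.** *Let $m\ge2$ and $q\ge1$. Every $q$-ratio estimator sequence satisfies*

$$
{\rm eff}(T,\mathcal C_m)\le\frac{16(2^q-1)}{\lfloor\log_2m\rfloor}.
$$

*Conversely, draw $U_1,\dots,U_n$ independently of each other and of the data, with ${\rm P}(U_i=j)\propto1/|j|$ for $1\le|j|<m$. The $1$-ratio estimator $\tilde\theta$ that minimizes*

$$
\sum_{i=1}^n\log\left\{1+\frac{p_i(y_i+U_i\mid\theta)}{p_i(y_i\mid\theta)}\right\}
$$

*satisfies ${\rm eff}(\tilde\theta,\mathcal C_m)\ge1/\{352(1+\log m)\}$.*

The optimal order is therefore $1/\log m$ for each fixed $q$. We do not claim that the constants or the dependence on $q$ are sharp.

## 6. Conclusion

For univariate ordinal regression, $e(p)$ is exactly the worst-case efficiency that adjacent probability ratios can deliver. Generalized score matching can fall arbitrarily far below this limit, and changing its loss to (2) closes the gap. A better guarantee requires different information about the model, such as ratios at distant categories. For multivariate data the limit is also exact, but we leave open whether one estimator attains it for all baselines at once.

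## 7. Technical Details

### 7.1. Auxiliary Results and Their Proofs

Unmarked norms and inner products of functions are those of $L^2(p)$. In the univariate case, put $\Delta f(k)=f(k+1)-f(k)$ and

$$
c_k=\frac{p(k)p(k+1)}{p(k)+p(k+1)}=p(k+1)t_k=p(k)(1-t_k).
$$

Define

$$
(Df)_k=\sqrt{c_k}\,\Delta f(k),\qquad
Lf(y)=t_{y-1}\Delta f(y-1)-(1-t_y)\Delta f(y).
$$

Terms indexed outside $\mathcal E$ are omitted. The Cauchy–Schwarz inequality gives

$$
c_k\{f(k)\pm f(k+1)\}^2\le p(k)f(k)^2+p(k+1)f(k+1)^2, \tag{4}
$$

so $D:L^2(p)\to\ell^2(\mathcal E)$ is bounded.

**Proposition 1.** *(a) We have $D^*D=L$, $DD^*=I-A$ and $\mu=\mu(p)\le1$. On mean-zero functions, the spectrum of $L$ has minimum $1-\mu$ and maximum $1+\mu$.*

*(b) Suppose that $\delta_k>0$, $\sum_kc_k\delta_k^2<\infty$ and*

$$
t_{k-1}\delta_{k-1}+(1-t_{k+1})\delta_{k+1}=\beta\delta_k,\qquad k\in\mathcal E. \tag{5}
$$

*Then $\mu=\beta$.*

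*Proof.* The adjoint is $D^*u(y)=\{\sqrt{c_{y-1}}u_{y-1}-\sqrt{c_y}u_y\}/p(y)$, and multiplication gives the two identities. The kernel of $D$ consists of the constants, and its range contains every finitely supported sequence. By polar decomposition, $L$ on mean-zero functions is unitarily equivalent to $I-A$. The map $u_k\mapsto(-1)^ku_k$ conjugates $A$ to $-A$, so the spectrum of $A$ is symmetric. Since $I-A\succeq0$, this proves (a).

In (b), $u_k=\sqrt{c_k}\delta_k$ is a positive element of $\ell^2(\mathcal E)$ with $Au=\beta u$. Hence $\mu\ge\beta$, and Schur's test gives $\mu\le\beta$. ∎

The next result is a form of the Kantorovich inequality.

**Proposition 2.** *For $i\le n$, let $L_i$ be bounded and self-adjoint on $L^2(p_i)$, with $L_i1=0$. Suppose its spectrum on mean-zero functions lies in $[1-\beta,1+\beta]$, where $\beta<1$. For square-integrable vector functions $x_i$, let $F$, $\mathcal I$ and $\mathcal J$ be the averages of ${\rm Cov}(x_i)$, ${\rm E}\{x_i(L_ix_i)^\top\}$ and ${\rm E}\{L_ix_i(L_ix_i)^\top\}$. If $F\succ0$, then*

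$$
\mathcal I\succeq(1-\beta)F,\qquad
\mathcal J\succeq(1-\beta)^2F,\qquad
\mathcal I^{-1}\mathcal J\mathcal I^{-1}\preceq\frac{F^{-1}}{1-\beta^2}.
$$

*Proof.* Centre the $x_i$. The first two claims follow from the spectral bounds. Put $F'=(1-\beta^2)F$. On mean-zero functions $(I-L_i)^2\preceq\beta^2I$, so $\mathcal J\preceq2\mathcal I-F'$. Therefore

$$
\mathcal I^{-1}\mathcal J\mathcal I^{-1}
\preceq2\mathcal I^{-1}-\mathcal I^{-1}F'\mathcal I^{-1}
=F'^{-1}-(\mathcal I^{-1}-F'^{-1})F'(\mathcal I^{-1}-F'^{-1})
\preceq F'^{-1}.\qquad∎
$$

**Proposition 3.** *For each $n$, consider independent random functions*

$$
\rho_i(\theta)=\sum_{j=1}^2\log\left[1+r_{ij}\exp\{(\theta-\theta_n)^\top d_{ij}\}\right],\qquad r_{ij}\ge0.
$$

*Suppose that $n^{-1}\sum_{i,j}{\rm E}\|d_{ij}\|^4$ is bounded and ${\rm E}\nabla\rho_i(\theta_n)=0$. Define $\mathcal I_n,\mathcal J_n,\mathcal K_n$ from the $\rho_i$ as in Section 3.2, and suppose that the eigenvalues of $\mathcal I_n$ and $\mathcal J_n$ are bounded away from zero. Then the minimizer of $\sum_i\rho_i$ satisfies $\sqrt n\,\mathcal K_n^{-1/2}(\hat\theta-\theta_n)\xrightarrow{d}N(0,I)$.*

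*Proof.* The first three derivatives of $u\mapsto\log\{1+r\exp(u)\}$ are bounded by one. Hence $\mathcal I_n$ and $\mathcal J_n$ are bounded, and it suffices to treat subsequences along which they converge to positive definite limits $\mathcal I$ and $\mathcal J$.

Lyapunov's theorem gives $Z_n=n^{-1/2}\sum_i\nabla\rho_i(\theta_n)\xrightarrow{d}N(0,\mathcal J)$. Taylor's theorem and Chebyshev's inequality give, for each fixed $s$,

$$
\sum_i\{\rho_i(\theta_n+s/\sqrt n)-\rho_i(\theta_n)\}=s^\top Z_n+\tfrac12s^\top\mathcal Is+o_p(1).
$$

The left side is convex in $s$. For convex processes, such a pointwise expansion with tight $Z_n$ implies that the minimizer is $-\mathcal I^{-1}Z_n+o_p(1)$ [10, Basic Corollary]. ∎

The following reduction underlies both exact lower bounds. It lets the distribution of the design move with $\theta$.

**Proposition 4.** *Let $x$ be a random bounded function on $\mathcal Y$ with law $\pi$, and let $h(x)$ be real. Suppose that $\|x\|_\infty+|h(x)|$ has all exponential moments and that $v={\rm E}_\pi{\rm Var}_p(x)>0$. Draw $y\sim p$ independently of $x$, and put*

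$$
W=\big(y,\{x(z)-x(y)\}_{z\in N(y)}\big),\qquad
\iota={\rm E}\left[{\rm E}\{x(y)+h(x)\mid W\}^2\right].
$$

*Then every local estimator sequence has ${\rm eff}(T,p)\le\iota/v$. Only designs formed from realizations of $x/\sqrt v$ are needed.*

*Proof.* Rescale $x$ and $h$ so that $v=1$. Write $g=x(y)+h(x)$, and draw IID pairs $(x_i,y_i)$ from

$$
Q_\theta(dx,y)\propto\exp(\theta g)\,\pi(dx)\,p(y).
$$

Given the $x_i$, the responses follow (3) with baseline $p$. A local estimator is a possibly randomized function of $W_1,\dots,W_n$.

The density of $W$ relative to its law at zero is ${\rm E}\{\exp(\theta g)\mid W\}/{\rm E}\exp(\theta g)$. This is differentiable in $L^2$ at zero, with derivative ${\rm E}(g\mid W)-{\rm E}g$. The experiment is therefore differentiable in quadratic mean, with information at most $\iota$. Fix $\iota'>\iota$. Appending an independent Gaussian shift observation to each $W_i$ makes the information exactly $\iota'$.

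The local asymptotic minimax theorem [23, Theorem 8.11] now gives, for every $M$,

$$
\sup_{H\subset\mathbb R\ {\rm finite}}\ \liminf_n\ \max_{s\in H}\
{\rm E}_{Q_{s/\sqrt n}}\min\{M,(\sqrt nT_n-s)^2\}
\ge{\rm E}\min\{M,Z^2/\iota'\},
$$

where $Z$ is standard normal.

Fix $H$. Under $Q_{s/\sqrt n}$, the means of $\|x\|_\infty^4$ and ${\rm Var}_p(x)$ change by $O(n^{-1/2})$, and their variances stay bounded. Hence, uniformly over $s\in H$, the event

$$
\frac1n\sum_i\|x_i\|_\infty^4\le{\rm E}_\pi\|x\|_\infty^4+1,\qquad
\left|\frac1n\sum_i{\rm Var}_p(x_i)-1\right|\le n^{-1/4}
$$

has probability tending to one.

For each $n$, take a maximizing $s_n\in H$. Since the loss is bounded, some realization of $(x_i)_{i\le n}$ in this event has conditional risk at least the unconditional risk minus $o(1)$. These realizations form a regular design, and $\theta_n=s_n/\sqrt n=O(n^{-1/2})$. Taking the supremum over $H$, then $M\to\infty$ and $\iota'\downarrow\iota$, proves the claim. ∎

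**Proposition 5.** *If $p$ is log-concave and $f$ is bounded, then ${\rm Var}_p(f)\le88\,\mathcal D(f)$, where*

$$
\mathcal D(f)=\sum_{y<z}\frac{\min\{p(y),p(z)\}}{z-y}\{f(y)-f(z)\}^2.
$$

*Proof.* Place a mode at zero and put $\ell=\lceil4/p(0)\rceil$. Then $p(\ell)\le1/\ell\le p(0)/4$. Log-concavity gives $p(y+j)\le p(y)/4$ for $y\ge0$ and $j\ge\ell$. Thus, for $z\ge2\ell$,

$$
p(z)f(z)^2\le\frac1\ell\sum_{j=\ell}^{2\ell-1}
\left[2p(z)\{f(z)-f(z-j)\}^2+\tfrac12p(z-j)f(z-j)^2\right].
$$

Sum over $z$, use $1/\ell\le2/j$, and add the corresponding inequality for $z\le-2\ell$. With $J=\{z:|z|<2\ell\}$, we obtain

$$
{\rm E}_p(f^2;J^c)\le4\mathcal D(f)+\tfrac12\|f\|^2.
$$

Taking $f=1$ shows that $p(J)\ge1/2$.

Now subtract a constant so that ${\rm E}_p(f;J)=0$. Since $\ell p(0)\le5$,

$$
{\rm E}_p(f^2;J)=\frac1{p(J)}\sum_{\substack{y<z\\ y,z\in J}}p(y)p(z)\{f(y)-f(z)\}^2
\le8\ell p(0)\mathcal D(f)\le40\mathcal D(f).
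$$

Adding the two bounds gives ${\rm Var}_p(f)\le\|f\|^2\le88\mathcal D(f)$. ∎

### 7.2. Proofs of Main Results

**Proof of Theorem 1.** Take a unit vector $u\in\ell^2(\mathcal E)$ with finite support $K$, and put $w_k=u_k/\sqrt{c_k}$. For $\varepsilon\in\{-1,1\}^K$, define

$$
x_\varepsilon(y)=\sum_{k\in K}\varepsilon_kw_k\,1\{y>k\}.
$$

Then $(Dx_\varepsilon)_k=\varepsilon_ku_k$. The observation $W$ is equivalent to $(y,\varepsilon_{y-1},\varepsilon_y)$, where signs indexed outside $K$ are omitted.

Let $\pi_0$ make all signs independent and fair. Let $\pi_1$ assign one fair sign to all even indices and an independent fair sign to all odd indices. Fix $\eta\in(0,1)$ and put $\pi=\eta\pi_0+(1-\eta)\pi_1$. This law has full support and is invariant under $\varepsilon\mapsto-\varepsilon$. Under it, any two adjacent signs are independent and fair.

We first compute $\iota$. Choose

$$
h(\varepsilon)=\frac{\pi_0(\varepsilon)}{\pi(\varepsilon)}\sum_{k\in K}\gamma_k\varepsilon_k,
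\qquad
\gamma_k=-(1-t_k)w_k-{\rm E}_\pi\{\varepsilon_kx_\varepsilon(k)\},
$$

so that ${\rm E}_\pi(\varepsilon_kh)=\gamma_k$. The function $g(\varepsilon,y)=x_\varepsilon(y)+h(\varepsilon)$ is odd in $\varepsilon$, and for $k\in K$,

$$
{\rm E}_\pi\{\varepsilon_kg(\varepsilon,k)\}=-(1-t_k)w_k,\qquad
{\rm E}_\pi\{\varepsilon_kg(\varepsilon,k+1)\}=t_kw_k.
$$

For fixed $y$, ${\rm E}(g\mid W)$ is an odd function of at most two independent fair signs. It is therefore linear in them, and the last display identifies its coefficients:

$$
{\rm E}(g\mid W)=t_{y-1}w_{y-1}\varepsilon_{y-1}-(1-t_y)w_y\varepsilon_y.
$$

Consequently,

$$
\iota=\sum_kw_k^2\{p(k+1)t_k^2+p(k)(1-t_k)^2\}=\sum_kc_kw_k^2=1.
$$

We next bound $v$. If $Dx=u'$ is a unit vector, Proposition 1 and the Cauchy–Schwarz inequality give

$$
1=\langle D^*u',x-{\rm E}_px\rangle^2\le\{1-\langle u',Au'\rangle\}\,{\rm Var}_p(x).
$$

Put $\alpha=\langle u,Au\rangle$. Under $\pi_1$, the vector $Dx_\varepsilon$ equals $\pm u$ with probability $1/2$ and $\pm((-1)^ku_k)_k$ otherwise. The quadratic form of $A$ takes the values $\alpha$ and $-\alpha$ in these two cases. Hence $|\alpha|<1$ and

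$$
v\ge\frac{1-\eta}2\left(\frac1{1-\alpha}+\frac1{1+\alpha}\right)=\frac{1-\eta}{1-\alpha^2}.
$$

Proposition 4 gives ${\rm eff}(T,p)\le(1-\alpha^2)/(1-\eta)$, using only the finitely many functions $x_\varepsilon/\sqrt v$. Finitely supported vectors are dense, so $|\alpha|$ can be taken arbitrarily close to $\mu(p)$. Taking $\eta$ small completes the proof. ∎

**Proof of Theorem 2.** Let $L_i$ and $c_{i,k}$ be formed from $p_i(\cdot\mid\theta_n)$. Differentiating (2) gives

$$
\nabla\rho_i^{\rm L}(\theta_n)=-L_ix_i(y_i),\qquad
{\rm E}\nabla^2\rho_i^{\rm L}(\theta_n)=\sum_kc_{i,k}\Delta x_i(k)\Delta x_i(k)^\top={\rm E}\{x_i(L_ix_i)^\top\}.
$$

See [19] for identities of this type for general scoring rules. The gradient has mean zero because $L_i$ is self-adjoint and $L_i1=0$.

By (C3) and Proposition 1, Proposition 2 applies with $\beta=\sqrt{1-e_*}$. It gives the bound on $\mathcal K_n$. Together with (C2), it also bounds the eigenvalues of $\mathcal I_n$ and $\mathcal J_n$ away from zero. Condition (C1) and Proposition 3 then give asymptotic normality. ∎

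**Proof of Corollary 1.** Put $e_0=\inf_{\mathcal P}e(p)$. Theorem 1 gives ${\rm eff}(T,\mathcal P)\le e_0$ for every local $T$, so we may assume $e_0>0$.

For a regular design and $\theta_n=O(n^{-1/2})$,

$$
\epsilon_n=|\theta_n|\max_i\|x_i\|_\infty=O(n^{-1/4}).
$$

Passing from $p_i$ to $p_i(\cdot\mid\theta_n)$ multiplies every probability, every $t_k$ and every $1-t_k$ by a factor between $\exp(-2\epsilon_n)$ and $\exp(2\epsilon_n)$. Thus $F_n\to1$. Since $A$ has nonnegative entries, its norm increases by a factor of at most $\exp(2\epsilon_n)$.

Theorem 2 therefore applies with any $e_*\in(0,e_0)$, and the limiting truncated risk is at most $1/e_*$. Let $e_*\uparrow e_0$. ∎

**Proof of Theorem 3.** *(a)* For the Poisson distribution, $t_k=(k+1)/(k+1+\lambda)$. Take $\beta=\sqrt{\lambda/(1+\lambda)}$ and $\delta_k=(k+1+\lambda)\beta^{-k}$. The left side of (5) is

$$
k\beta^{1-k}+\lambda\beta^{-k-1}=(k+1+\lambda)\beta^{1-k}=\beta\delta_k.
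$$

Also $\sum_kc_k\delta_k^2<\infty$, because $c_k\le p(k)$. Proposition 1(b) gives $e(p)=1/(1+\lambda)$. Up to scaling, this $A$ is the Jacobi matrix of the Tricomi–Carlitz polynomials [3].

For the binomial distribution with $N=1$, we have $A=0$. For $N\ge2$, put $\omega=\xi/(1-\xi)$ and $\delta_k=\{k+1+\omega(N-k)\}z^k$. Equation (5) becomes

$$
k/z+\omega(N-k-1)z=\beta\{k+1+\omega(N-k)\}.
$$

Both sides are affine in $k$, so it suffices to match them at $k=0$ and $k=N-1$. These two equations have a positive solution $(z,\beta)$ with

$$
\beta^2=\frac{\omega(N-1)^2}{(1+\omega N)(N+\omega)}.
$$

Then $1-\beta^2$ is the stated value.

For the geometric distribution, $A$ is $\sqrt\lambda/(1+\lambda)$ times the adjacency operator of the half-line, which has norm $2$. For the uniform distribution, $A$ is half the adjacency matrix of a path with $m-1$ vertices, so $\mu=\cos(\pi/m)$.

*(b)* Log-concavity makes $t_k$ nondecreasing. Hence $t_{k-1}(1-t_k)\le t_k(1-t_k)\le1/4$. Entrywise comparison with the uniform case gives $\mu\le\cos(\pi/m)$.

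*(c)* We have $\sum_kc_k\le\frac14\sum_k\{p(k)+p(k+1)\}\le\frac12$. Proposition 1, applied to the function $f(y)=y$, gives $(1-\mu)\sigma^2\le1/2$. Thus $e(p)\le2(1-\mu)\le1/\sigma^2$.

For the reverse bound we use Cheeger's argument. Let $p$ be log-concave with a mode at zero. Let $\tau_k$ be the mass separated from zero by the edge $\{k,k+1\}$. For $k\ge0$,

$$
\frac{\tau_k}{p(k+1)}=\sum_{j\ge0}\frac{p(k+1+j)}{p(k+1)}\le\sum_{j\ge0}\frac{p(j)}{p(0)}\le\frac1{p(0)}.
$$

The case $k<0$ is symmetric. Hence $\tau_k\le\min\{p(k),p(k+1)\}/p(0)\le2c_k/p(0)$ for all $k$.

For bounded $f$ with $f(0)=0$, telescoping and (4) give

$$
\|f\|^2\le\sum_k\tau_k|\Delta(f^2)(k)|
\le\frac2{p(0)}\sum_kc_k|\Delta f(k)|\,|f(k)+f(k+1)|
\le\frac{2\sqrt2}{p(0)}\|Df\|\,\|f\|.
$$

Since ${\rm Var}_p(f)\le\|f\|^2$, it follows that $e(p)\ge1-\mu\ge p(0)^2/8$.

Finally, add an independent uniform variable on $(0,1)$ to $y\sim p$. The sum has variance $\sigma^2+1/12$ and density at most $p(0)$. Any such density has variance at least $1/\{12p(0)^2\}$. Thus $p(0)^2\ge1/(1+12\sigma^2)$. ∎

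**Proof of Theorem 4.** Put $v_k=t_k(1-t_k)$ and choose $j,l\in\mathcal E$. Let the design alternate between the functions $w_k1\{y>k\}$, $k\in\{j,l\}$, where $c_kw_k^2=a/v_k$. Choose $a>0$ so that the design is regular. By (4), the two variances are at least $a/v_j$ and $a/v_l$, so

$$
\frac a2\left(\frac1{v_j}+\frac1{v_l}\right)\le1. \tag{6}
$$

Take the true value to be zero. An observation of type $k$ contributes

$$
1\{y=k\}\{1-t_k(\theta)\}^2+1\{y=k+1\}t_k(\theta)^2,
\qquad
t_k(\theta)=\frac{p(k)}{p(k)+p(k+1)\exp(\theta w_k)},
$$

together with terms free of $\theta$. After these terms are dropped, the average criterion converges in probability, uniformly on $\mathbb R$, to a constant plus

$$
\frac12\sum_{k\in\{j,l\}}\{p(k)+p(k+1)\}\{t_k(\theta)-t_k\}^2.
$$

Each $t_k(\theta)$ is strictly monotone, so the minimum at zero is well separated and $\hat\theta_{\rm GSM}$ is consistent.

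The first three derivatives of the criterion are bounded, and $t_k'(0)=-v_kw_k$. At zero, type $k$ has expected Hessian $2v_kc_kw_k^2=2a$. Its gradient has mean zero and variance $4v_k^2c_kw_k^2=4av_k$. A Taylor expansion shows that $\sqrt n\,\hat\theta_{\rm GSM}$ is asymptotically normal with mean zero and variance

$$
\frac{v_j+v_l}{2a}\ge\frac{(v_j+v_l)^2}{4v_jv_l},
$$

where the inequality uses (6). Fix $j$ and choose $l$ with $v_l$ arbitrarily small. This proves that the guaranteed efficiency is zero.

For a CMP distribution, $v_k\le\lambda/(k+1)^\nu$, which tends to zero when $\nu>0$. Positivity of $e(p)$ follows from Theorem 3(c). ∎

**Calculation for Example 3.1.** For a covariate function $x$, the gradient of $\rho^{\rm GSM}$ is $-2D^*{\rm diag}(v_k)Dx$, and its expected Hessian is $2\sum_kv_kc_k\Delta x(k)^2$.

For a Poisson mean $a\to0$, we have $v_0\sim c_0\sim a$, $v_k\le a$, $\sum_{k\ge1}c_k=O(a^2)$ and $\mu\to0$. With $x(y)=zy$, the Fisher information is $z^2a$. The expected Hessian is asymptotic to $2z^2a^2$, and the gradient variance to $4z^2a^3$.

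Averaging over the two groups gives $F\sim4\lambda^2$, $\mathcal I\sim10\lambda^4$ and $\mathcal J\sim4\lambda^5$. Hence $\mathcal I^2/(\mathcal JF)\sim25\lambda/4$. The bound for $\hat\theta_{\rm L}$ follows from Theorems 2 and 3, since all means are at most $\lambda$. ∎

**Proof of Theorem 5.**

*Part I: construction of estimators.* Let $B$ be an averaging operator with $\beta=\|B-\Pi\|<1$. If none exists, then $e_G(p)=0$ and this part is not needed. Put $L=I-B$ and

$$
\psi_i=Lx_i(y_i)=\sum_zB(y_i,z)\{x_i(y_i)-x_i(z)\},\qquad
\chi_i=\frac12\sum_zB(y_i,z)\{x_i(y_i)-x_i(z)\}^2.
$$

The estimator $T_n=\sum_i\psi_i/\sum_i\chi_i$ is local.

Put $b(y)=\sum_z|B(y,z)|$. This function belongs to $L^2(p)$, because the degrees are bounded and $\sum_z\|B1_z\|^2\le\|B\|^2$, where $1_z$ is the indicator of $z$. Moreover, $|\psi_i|\le2\|x_i\|_\infty b(y_i)$ and $|\chi_i|\le2\|x_i\|_\infty^2b(y_i)$.

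For a regular design and $\theta_n=O(n^{-1/2})$, uniformly in $i$ and $y$,

$$
\frac{p_i(y\mid\theta_n)}{p(y)}=1+\theta_n\{x_i(y)-{\rm E}_px_i\}+O(\theta_n^2\|x_i\|_\infty^2).
$$

It follows that

$$
\begin{aligned}
{\rm E}\psi_i&=\theta_n\langle x_i,Lx_i\rangle+O(\theta_n^2\|x_i\|_\infty^3),
&{\rm E}\psi_i^2&=\{1+o(1)\}\|Lx_i\|^2,\\
{\rm E}\chi_i&=\langle x_i,Lx_i\rangle+O(|\theta_n|\|x_i\|_\infty^3),
&{\rm E}\chi_i^2&=O(\|x_i\|_\infty^4).
\end{aligned}
$$

With $\mathcal I_n=n^{-1}\sum_i\langle x_i,Lx_i\rangle\ge1-\beta+o(1)$, we obtain

$$
\sqrt n(T_n-\theta_n)=\mathcal I_n^{-1}n^{-1/2}\sum_i(\psi_i-{\rm E}\psi_i)+o_p(1).
$$

By Proposition 2, the leading term has second moment at most $(1-\beta^2)^{-1}+o(1)$. Hence ${\rm eff}(T,p)\ge1-\beta^2$. Let $\beta$ approach $\mu_G(p)$.

*Part II: reduction to finite dimension.* Fix a point $o\in\mathcal Y$ and put $C=I-\Pi$. For a finite nonempty $S\subseteq\mathcal Y\setminus\{o\}$, let $V_S$ be the space of functions supported in $S$, with inner product ${\rm Cov}_p$. Let $\mathcal L_S$ be the finite-dimensional space of maps $L:V_S\to L^2(p)$ of the form

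$$
Lx(y)=\sum_{z\in N(y)}\ell(y,z)\{x(y)-x(z)\}.
$$

Let $\mathcal L_S^0$ consist of those for which ${\rm E}_pLx=0$ for all $x\in V_S$. Put

$$
\beta_S=\min_{L\in\mathcal L_S^0}\|C-L\|_{V_S\to L^2(p)}\le1,\qquad \beta_\infty=\sup_S\beta_S.
$$

We claim that $\beta_\infty\ge\mu_G(p)$.

Take $S_j\uparrow\mathcal Y\setminus\{o\}$ and corresponding minimizers $L_j$. For fixed $z\ne o$, the functions $L_j1_z$ are bounded in norm and supported in the finite set $N(z)\cup\{z\}$. A diagonal subsequence gives a limit $L$, defined on finitely supported functions that vanish at $o$. It satisfies

$$
\|Cx-Lx\|\le\beta_\infty\|Cx\|,\qquad {\rm E}_pLx=0.
$$

These functions and the constants span a dense subspace. Setting $L1=0$ therefore extends $L$ to a bounded operator with $\|C-L\|\le\beta_\infty$ and $L^*1=0$.

It remains to check the support of $L1_o=-\lim_jL1_{S_j}$. If $y\notin N(o)\cup\{o\}$, then $1_{S_j}$ is eventually constant on $N(y)\cup\{y\}$, so $L1_o(y)=0$. Thus $B=I-(L+L^*)/2$ is an averaging operator with $\|B-\Pi\|\le\beta_\infty$. This proves the claim.

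*Part III: a least favourable design.* Fix $S$. Let $x$ be a centred Gaussian element of $V_S$ whose covariance operator $\Gamma$ has trace one, so that ${\rm E}\,{\rm Var}_p(x)=1$.

The quantity ${\rm E}\|(C-L)x\|^2$ is linear in $\Gamma$ and convex in $L$. Its maximum over the compact convex set of such $\Gamma$ is the squared operator norm of $C-L$. By the minimax theorem, some $\Gamma$ makes it at least $\beta_S^2$ for every $L\in\mathcal L_S^0$. Fix $\eta\in(0,1)$. Mixing this $\Gamma$ with a multiple of the identity gives a nonsingular covariance of trace one for which

$$
{\rm E}\|(C-L)x\|^2\ge(1-\eta)\beta_S^2,\qquad L\in\mathcal L_S^0. \tag{7}
$$

Give the linear maps $V_S\to L^2(p)$ the inner product $(R,R')\mapsto{\rm E}\langle Rx,R'x\rangle$. Let $P$ be the orthogonal projection onto $\mathcal L_S$. Since $x$ is Gaussian and independent of $y$, conditional expectations are linear regressions, and

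$$
{\rm E}\{Rx(y)\mid W\}=(PR)x(y).
$$

Let $\mathcal N$ be the space of linear maps from $V_S$ into the constant functions. Nonsingularity of the covariance gives $\mathcal L_S^0=\mathcal L_S\cap\mathcal N^\perp$. This is the orthogonal complement of $P\mathcal N$ within $\mathcal L_S$. Hence there is $R\in\mathcal N$ such that $P(C+R)=L_0$, where $L_0$ is the projection of $C$ onto $\mathcal L_S^0$.

Now $(C+R)x=x+h(x)$ for a linear functional $h$. With this $h$, Pythagoras' theorem and (7) give

$$
\iota={\rm E}\|L_0x\|^2=1-{\rm E}\|(C-L_0)x\|^2\le1-(1-\eta)\beta_S^2.
$$

Apply Proposition 4, let $\eta\downarrow0$, and use Part II. We obtain ${\rm eff}(T,p)\le e_G(p)$ for every local $T$. ∎

**Proof of Corollary 2.** Suppose that $\varphi:\mathcal Y\to\mathbb Z$ is nonconstant and changes by at most one along each edge. Its law $p_\varphi$ is then supported on an interval. The map $Jf=f\circ\varphi$ is an isometry from $L^2(p_\varphi)$ into $L^2(p)$. If $B$ is an averaging operator on $G$, then $J^*BJ$ is one on this interval, and $\|J^*(B-\Pi)J\|\le\|B-\Pi\|$. Hence

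$$
e_G(p)\le e(p_\varphi). \tag{8}
$$

*(a)* Averaging over sign vectors gives $s\in\{-1,1\}^d$ with ${\rm Var}(s^\top y)\ge{\rm tr}\,\Sigma_p$. The functions

$$
\varphi_j(y)=\lfloor(s^\top y+j)/r\rfloor,\qquad j=0,\dots,r-1,
$$

change by at most one along each edge, and their average is $s^\top y/r$. By convexity of the variance, one of them has variance at least ${\rm tr}\,\Sigma_p/r^2$. Apply (8) and Theorem 3(c).

*(b)* Write $\Lambda=\sum_j\lambda_j$, $|y|=\sum_jy_j$ and $\beta=\sqrt{\Lambda/(1+\Lambda)}$. Taking $\varphi(y)=|y|$ in (8) gives $e_G(p)\le1/(1+\Lambda)$.

For the converse, let $y^{(j\pm)}$ denote $y$ with its $j$th coordinate changed by $\pm1$. Define

$$
Bf(y)=b_{|y|}f(y)+\sum_j\frac{\lambda_jf(y^{(j+)})}{|y|+1+\Lambda}+\sum_j\frac{y_jf(y^{(j-)})}{|y|+\Lambda},
\qquad
b_s=\frac\Lambda{s+\Lambda}-\frac\Lambda{s+1+\Lambda}.
$$

This is a Markov kernel. It is reversible because $p(y)\lambda_j=p(y^{(j+)})(y_j+1)$, so it is an averaging operator. On functions of $|y|$, it equals $I-L$ for the Poisson distribution with mean $\Lambda$. Its norm on the mean-zero functions of $|y|$ is therefore $\beta$.

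It remains to bound $B$ on the invariant subspace where ${\rm E}(f\mid|y|)=0$. For such $f$, put $g_s=\{{\rm E}(f^2;|y|=s)\}^{1/2}$, and note that $g_0=0$. Given $|y|=s$, the vector $y$ is distributed as a sum $X_s$ of $s$ IID coordinate vectors, where the $j$th is chosen with probability $\lambda_j/\Lambda$. We use the inequality

$$
|{\rm E}f(X_s)f(X_{s+1})|\le\sqrt{\frac s{s+1}}\,\{{\rm E}f(X_s)^2\,{\rm E}f(X_{s+1})^2\}^{1/2};
$$

see [7]. To verify it, take the Hoeffding decomposition of the symmetric mean-zero statistic $f(X_{s+1})$. Conditioning on the first $s$ summands retains a fraction $(s+1-l)/(s+1)\le s/(s+1)$ of the variance of each order $l\ge1$.

Since ${\rm P}(|y|=s)/{\rm P}(|y|=s+1)=(s+1)/\Lambda$, we obtain

$$
|\langle f,Bf\rangle|\le\sum_{s\ge1}b_sg_s^2+2\sum_{s\ge1}\frac{\sqrt{s\Lambda}}{s+1+\Lambda}\,g_sg_{s+1}.
$$

Use $2\sqrt{s\Lambda}\,g_sg_{s+1}\le(\Lambda/\beta)g_s^2+\beta sg_{s+1}^2$ and $b_s\le b_s/\beta$. The resulting coefficient of $g_s^2$ is at most

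$$
\frac{\Lambda/\beta+\beta(s-1)}{s+\Lambda}=\beta.
$$

Thus $\|B-\Pi\|\le\beta$, which gives $e_G(p)\ge1/(1+\Lambda)$. ∎

**Proof of Theorem 6.** Put $\ell=\lfloor\log_2m\rfloor$ and $\kappa=(2^q-1)/\ell$. Generate the design independently for each $i$ as follows.

1. Draw $k_i$ uniformly from $\{1,\dots,\ell\}$.
2. Draw a dyadic subinterval of $\{1,\dots,2^\ell\}$ of length $2^{k_i}$ uniformly, and let $p_i$ be uniform on it.
3. Let $x_i$ equal $1$ on one of its two dyadic halves, chosen at random, $-1$ on the other, and zero elsewhere.

Every design obtained in this way is regular and has baselines in $\mathcal C_m$.

Put $s_i=x_i(y_i)$. Under any $\theta$, the variables $y_i,k_i,s_i$ are independent. The first two are uniform, and ${\rm P}_\theta(s_i=s)=\exp(\theta s)/(2\cosh\theta)$ for $s=\pm1$.

Suppose the estimator queries $z$ for observation $i$. Let $2^j$ be the length of the smallest dyadic interval containing $y_i$ and $z$, with $j=\infty$ if $z\notin\{1,\dots,2^\ell\}$. The function returned is $1$ if $j<k_i$, and $0$ if $j>k_i$. If $j=k_i$, it is $\theta\mapsto\exp(-2\theta s_i)$, and we say that $s_i$ is revealed.

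Fix every random variable except $k_i$, including the estimator's randomization. Until $s_i$ is revealed, each answer about observation $i$ has two possible values. The queries for this observation therefore lie in a binary tree with at most $2^q-1$ nodes. Each node reveals $s_i$ for at most one value of $k_i$. Thus $s_i$ is revealed with probability at most $\kappa$.

When first revealed, a sign is independent of the preceding information. By the chain rule, the Kullback–Leibler divergence between the laws of everything the estimator sees under $0$ and under $\theta$ is at most

$$
n\kappa\log\cosh\theta\le n\kappa\theta^2/2.
$$

At $\theta=(n\kappa)^{-1/2}$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two parameter values, the estimation error is therefore at least $\theta/2$ with probability at least $1/4$. With $M=1/(4\kappa)$, the truncated risk is at least $1/(16\kappa)$. For each $n$, some fixed realization of the design has at least this risk. This proves the first claim.

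For the second claim, put $H=\sum_{j=1}^{m-1}1/j\le1+\log m$ and $p_i'=p_i(\cdot\mid\theta_n)$. By the symmetry of $U_i$, the gradient of the $i$th term at $\theta_n$ has mean zero. Its variance and the expected Hessian both equal

$$
\frac1{2H}\sum_{y<z}\frac{p_i'(y)p_i'(z)}{p_i'(y)+p_i'(z)}\,\frac{\{x_i(y)-x_i(z)\}^2}{z-y}.
$$

For a regular design, $p_i'/p_i\to1$ uniformly on the supports. Since $ab/(a+b)\ge\min(a,b)/2$, Proposition 5 bounds the last display below by $\{1-o(1)\}{\rm Var}_{p_i}(x_i)/(352H)$. Proposition 3 now applies with $\mathcal K_n\le352H+o(1)$, which completes the proof. ∎

## References

[1] P. Bloomfield, G. S. Watson, The inefficiency of least squares, *Biometrika* 62 (1975) 121–128.

[2] S. Boyd, P. Diaconis, J. Sun, L. Xiao, Fastest mixing Markov chain on a path, *Amer. Math. Monthly* 113 (2006) 70–74.

[3] L. Carlitz, On some polynomials of Tricomi, *Boll. Un. Mat. Ital.* 13 (1958) 58–64.

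[4] C. Ceylan, M. U. Gutmann, Conditional noise-contrastive estimation of unnormalised models, *ICML*, 2018.

[5] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, P. Rigollet, Rejection sampling from shape-constrained distributions in sublinear time, *AISTATS*, 2022.

[6] A. P. Dawid, S. Lauritzen, M. Parry, Proper local scoring rules on discrete sample spaces, *Ann. Statist.* 40 (2012) 593–608.

[7] A. Dembo, A. Kagan, L. A. Shepp, Remarks on the maximum correlation coefficient, *Bernoulli* 7 (2001) 343–350.

[8] J. A. Fill, J. Kahn, Comparison inequalities and fastest-mixing Markov chains, *Ann. Appl. Probab.* 23 (2013) 1778–1816.

[9] G. E. Forsythe, E. G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.* 6 (1955) 340–345.

[10] N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, 1993, arXiv:1107.3806.

[11] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.* 6 (2005) 695–709.

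[12] A. Hyvärinen, Some extensions of score matching, *Comput. Statist. Data Anal.* 51 (2007) 2499–2512.

[13] T. Kanamori, T. Takenouchi, Graph-based composite local Bregman divergences on discrete sample spaces, arXiv:1604.06568.

[14] F. Koehler, A. Heckett, A. Risteski, Statistical efficiency of score matching: the view from isoperimetry, arXiv:2210.00726.

[15] A. Kume, S. G. Walker, On Stein's method of moments and generalized score matching, arXiv:2602.06482.

[16] B. Marlin, N. de Freitas, Asymptotic efficiency of deterministic estimators for discrete energy-based models: ratio matching and pseudolikelihood, *UAI*, 2011.

[17] T. Matsubara, J. Knoblauch, F.-X. Briol, C. J. Oates, Generalized Bayesian inference for discrete intractable likelihood, *J. Amer. Statist. Assoc.* 119 (2024).

[18] C. Meng, K. Choi, J. Song, S. Ermon, Concrete score matching: generalized score matching for discrete data, *NeurIPS*, 2022.

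[19] M. Nagai, K. Yano, A unified approach for estimation of unnormalized models via Stein operators, arXiv:2610.29510.

[20] Y. Qin, A. Risteski, Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions, arXiv:2306.09332.

[21] C. Stein, Efficient nonparametric testing and estimation, *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 (1956) 187–195.

[22] M. Uehara, T. Kanamori, T. Takenouchi, T. Matsuda, A unified statistically efficient estimation framework for unnormalized models, *AISTATS*, 2020.

[23] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[24] L. Xiao, S. Boyd, Fast linear iterations for distributed averaging, *Systems Control Lett.* 53 (2004) 65–78.

[25] J. Xu, J. L. Scealy, A. T. A. Wood, T. Zou, Generalized score matching, arXiv:2303.08987.
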